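\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\title{A score-based consistency proof for shape-restricted additive Cox regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shape restrictions allow the covariate effects in a Cox regression to be nonlinear without introducing tuning parameters. In this paper we give a short proof of the consistency theorem of Deng, Xu, Wang, Fu and Qin for the maximum likelihood estimator with linear, monotone, convex and concave additive effects. A deterministic inequality bounds the error of the fitted cumulative hazards by the partial likelihood score at the true parameter. Because the score is linear, it only has to be controlled at the linear covariates and at indicators of intervals, and one moment bound does this. No entropy estimate is needed, and the likelihood is never passed to a limit. We obtain almost sure convergence of the linear coefficients, the additive components and the baseline cumulative hazard under the original assumptions, which allow unbounded covariates and an at-risk probability that vanishes at the end of follow-up.
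\end{abstract}

\section{Introduction}\label{sec:intro}

In many regression problems the direction or the curvature of a covariate effect is known although its functional form is not. \citet{chen} used this kind of information to fit generalized additive models and proved the consistency of their estimator. For censored data, \citet{chung} studied partial likelihood estimation with a monotone covariate effect. \citet{deng} introduced the shape-restricted additive Cox model (SR-Cox), in which each effect has one of nine shapes, and computed its maximum likelihood estimator with an active-set algorithm. Their theoretical result, the Proposition in their Section 2.1, is that this estimator is consistent.

The existing proofs rest on empirical process theory. \citet{deng} select a convergent subsequence, use bracketing entropy bounds for monotone and convex functions to control the Breslow estimator uniformly over the parameter space, take the limit of the log-likelihood, and compare the Kullback--Leibler and Hellinger distances. An argument of this type also has to deal with two points that are not spelled out there. The denominators of the partial likelihood tend to zero at the end of follow-up, and the relative risk is assumed to be integrable only near the true coefficient. \citet{lang} proved consistency in probability, rates of convergence and asymptotic normality, again with entropy calculations. They place no bound on the estimator, but they assume bounded covariates and a positive probability of being followed until the end of the study, so their theorem does not cover the setting of \citet{deng}.

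In this paper we replace the limit of the likelihood with an inequality that holds for every data set. Two observations carry the proof:
\begin{itemize}
\item At each failure time, a candidate model defines a probability vector on the risk set. A subject's entries in these vectors add up to that subject's fitted cumulative hazard. Pinsker's inequality therefore bounds the error of the regression function and of the Breslow estimator together, in terms of the score at the true parameter.
\item The score is linear, and a bounded function of any of the nine shapes is, up to a constant, a signed mixture of indicators of intervals. A sample of size $n$ distinguishes at most $n^2$ nonempty intervals of each covariate, so a union bound is enough.
\end{itemize}
Neither of the two difficulties above needs separate treatment. The inequality includes all failure times, however small the risk sets, and the only moments required are taken at the true parameter.

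Several ingredients are borrowed. The martingale property of the score goes back to \citet{cox75} and \citet{andersen}. Bounding a divergence by the largest coordinate of the score is the usual first step in the analysis of the lasso; for the Cox model see \citet{lemler} and \citet[Lemma 3.1]{huang}, the closest precedent for our method. A continuous-time decomposition of the partial likelihood ratio into a martingale and risk-set divergences appears in \citet{wang}. Expansions of additive Cox effects in indicators are used by \citet{bussy} and in the algorithm of \citet{deng}. The final appeal to Helly's theorem and identifiability is retained from \citet{deng}.

Section \ref{sec:cox} sets up the model, discusses identifiability and states the result. Section \ref{sec:conclusion} contains some remarks, and the Appendix contains the proof.

\section{Cox regression setup}\label{sec:cox}

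Let $\tilde T$ be a failure time, $C$ a censoring time and $W$ a covariate vector of dimension $d$. In the model of \citet{cox72},
\[
P(\tilde T>t\mid W)=\exp\{-\Lambda_0(t)e^{f_0(W)}\}.
\]
We observe independent copies $(T_j,\delta_j,W_j)$, $j=1,\ldots,n$, of $(T,\delta,W)$, where $T=\min(\tilde T,C)$ and $\delta=I(\tilde T\le C)$. Write $Y(t)=I(T\ge t)$, and let $P_n$ and $P$ denote integration against the empirical and the true distribution.

Let $t_1<\cdots<t_m$ be the observed failure times, which are almost surely distinct under the assumptions below, and let $J_k$ be the subject who fails at $t_k$. A regression function $f$ defines the probability vectors
\[
p_k^f(j)=\frac{Y_j(t_k)e^{f(W_j)}}{\sum_{l=1}^nY_l(t_k)e^{f(W_l)}},\qquad j=1,\ldots,n.
\]
The normalized log partial likelihood and the estimator of \citet{breslow} are
\[
\ell_n(f)=\frac1n\sum_{k=1}^m\log p_k^f(J_k),\qquad
\Lambda_n^f(t)=\sum_{t_k\le t}\frac{1}{\sum_{l=1}^nY_l(t_k)e^{f(W_l)}}.
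\]
The maximum likelihood estimator over a class $\mathcal F$ consists of a maximizer $\hat f$ of $\ell_n$ over $\mathcal F$ and of $\hat\Lambda=\Lambda_n^{\hat f}$.

\subsection{The model with shape-restricted additive effects}

In SR-Cox, $W=(Z,X)$ with $d=d_z+d_x$, and
\[
f(w)=z\beta+\sum_{i=1}^{d_x}r_i(x_i),\qquad r_i(0)=0.
\]
Each $r_i$ is defined on an interval containing $0$ and the values of $X_i$. Its shape is prescribed: linear, increasing, decreasing, convex, concave, or one of the four combinations of a direction with a curvature. The true values are $\beta_0$ and $r_i^0$.

We begin with identifiability. Let $\tau=\tau_H$, $\tau_F$ and $\tau_G$ be the right end points of the distributions of $T$, $\tilde T$ and $C$. A parameter $(\beta,r,\Lambda)$ is \emph{equivalent} to the true one if, for every $t<\tau$,
\begin{equation}\label{eq:equiv}
\Lambda(t)e^{f(W)}=\Lambda_0(t)e^{f_0(W)}\quad\text{almost surely on }\{T\ge t\}.
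\end{equation}
The two parameters then give a subject the same cumulative hazard throughout follow-up, and no data can separate them. The model is \emph{identifiable} if \eqref{eq:equiv} forces $\beta=\beta_0$, $\Lambda=\Lambda_0$ on $[0,\tau)$, and $r_i(X_i)=r_i^0(X_i)$ almost surely. \citet{deng} invoke identifiability in the last step of their proof, and we use it in the same place. It is necessary for consistency, and it does not follow from non-degenerate marginals alone, as the case $X_1=X_2$ shows.

Their separation of variables gives the following sufficient condition, which the consistency proof does not use. Call $x$ \emph{regular} for $X_i$ if it is an atom of $X_i$, or an interior point of the support at which $r_i^0$ is continuous. Suppose that $0$ is regular for every $X_i$ and that no coordinate of $Z$ is degenerate. Suppose also that, for some $t<\tau$ with $\Lambda_0(t)>0$, the law of $W$ given $T\ge t$ has the same null sets as the product of the marginal laws of $W$. Under \eqref{eq:equiv}, $f-f_0$ is almost everywhere constant for this product, and by Fubini's theorem so is each of its $d$ summands. Thus $\beta=\beta_0$ and $r_i(X_i)-r_i^0(X_i)=a_i$ almost surely. It follows that $r_i(x)-r_i^0(x)=a_i$ at every regular $x$. This is clear at an atom. Otherwise the equality holds at points approaching $x$ from both sides, and $r_i$ is either monotone or continuous at $x$. Taking $x=0$ gives $a_i=0$, and then \eqref{eq:equiv} gives $\Lambda=\Lambda_0$. So the model is identifiable, and \eqref{eq:equiv} determines $r_i$ at all regular points.

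We now turn to consistency, under the conditions of \citet{deng}.

\medskip
\noindent{\bf Assumptions.}
Given $W$, the times $\tilde T$ and $C$ are independent and have absolutely continuous distributions.

A1). $\tau_H=\tau_G<\tau_F$.

A2). The functions $r_i^0$ are bounded, and for some $\epsilon>0$,
\[
\sup_{|\beta-\beta_0|\le\epsilon}E\left[|Z|^2\exp(2Z\beta)\right]<\infty.
\]

A3). The class $\mathcal F$ consists of the functions $f$ with the prescribed shapes for which $|\beta-\beta_0|\le c$ and $|r_i|\le c$, $i=1,\ldots,d_x$, where $0<c<\infty$. It contains $f_0$.

\medskip
\noindent{\bf Proposition.}
{\it Under these assumptions, with probability one, every subsequence of $(\hat\beta,\hat r,\hat\Lambda)$ has a further subsequence that converges pointwise to a parameter equivalent to the true one. In an identifiable model the estimator is therefore strongly consistent: almost surely, for all $i$ and all $M<\tau$,
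\[
\hat\beta\to\beta_0,\qquad P(\hat r_i-r_i^0)^2\to0,\qquad
\sup_{t\le M}|\hat\Lambda(t)-\Lambda_0(t)|\to0,
\]
and $\hat r_i(x)\to r_i^0(x)$ at every $x$ where \eqref{eq:equiv} determines $r_i(x)$.}

\medskip
The proof is given in the Appendix.

\section{Concluding remarks}\label{sec:conclusion}

The proof uses only that $\hat f\in\mathcal F$ and $\ell_n(\hat f)\ge\ell_n(f_0)$, so it applies to every choice of maximizer. If an algorithm stops with $\ell_n(\hat f)\ge\ell_n(f_0)-\gamma_n$, where $\gamma_n\to0$ almost surely, the only change is an extra $2\gamma_n$ under the square root in \eqref{eq:key}. The shapes are used only through their level sets and Helly's theorem, which is why the nine types need no separate treatment.

The argument relies on the bound for the components in A3), and it does not give sharp rates. For rates and for the limiting distribution of $\hat\beta$, under stronger conditions on the covariates and the censoring, see \citet{lang}.

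\section{Appendix}

{\bf Consistency proof}

\medskip
Besides the strong law of large numbers, we use four classical results.
\begin{itemize}
\item Pinsker's inequality: probability vectors $p$ and $q$ satisfy
$\mathrm{KL}(p,q):=\sum_jp(j)\log\{p(j)/q(j)\}\ge\frac12\|p-q\|_1^2$.
\item Martingale differences $\xi_1,\ldots,\xi_n$ satisfy
$E(\sum_k\xi_k)^8\le\kappa n^3\sum_kE\xi_k^8$, where $\kappa$ is an absolute constant \citep{dfj}.
\item The Glivenko--Cantelli theorem: $\Delta_n:=\sup_A|P_n(A)-P(A)|\to0$ almost surely, where $A$ ranges over boxes (products of intervals) for $(T,W)$.
\item Helly's theorem: a uniformly bounded sequence of functions on an interval, with uniformly bounded variation, has a subsequence that converges at every point.
\end{itemize}

We first record what the assumptions provide. For each of the nine shapes, a level set $\{r_i>u\}$ is an interval or the complement of an interval, and $|r_i|\le c$ bounds the variation of $r_i$ by $4c$. All the constraints are preserved by pointwise limits. Hence $\mathcal F$ is sequentially compact for convergence of $\beta$ and pointwise convergence of $r$, and in particular $\hat f$ exists.

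By conditional independence, for measurable $g\ge0$,
\begin{equation}\label{eq:density}
E[\delta g(T,W)]=\int_0^\tau E\left[Y(t)e^{f_0(W)}g(t,W)\right]d\Lambda_0(t).
\end{equation}
By A2), $Ee^{Z\beta}$ is finite in a neighborhood of $\beta_0$, so $E[(1+|Z|^8)e^{f_0(W)}]<\infty$. By A1), $\Lambda_0(\tau)<\infty$. Thus \eqref{eq:density} gives $E[\delta|Z|^8]<\infty$.

\medskip
\noindent{\it Step 1: A deterministic inequality.}
Put $p_k=p_k^{f_0}$, $\hat p_k=p_k^{\hat f}$ and $\tilde\Lambda=\Lambda_n^{f_0}$. The score at $f_0$ in the direction $g$ is
\[
U_n(g)=\frac1n\sum_{k=1}^m\Big\{g(W_{J_k})-\sum_jp_k(j)g(W_j)\Big\}.
\]
On the $k$th risk set, $(\hat f-f_0)(W_j)$ and $\log\{\hat p_k(j)/p_k(j)\}$ differ by a constant, which cancels in the $k$th summand. Therefore
\[
U_n(\hat f-f_0)=\ell_n(\hat f)-\ell_n(f_0)+\frac1n\sum_{k=1}^m\mathrm{KL}(p_k,\hat p_k)
\ge\frac12\Big(\frac1n\sum_{k=1}^m\|\hat p_k-p_k\|_1\Big)^2,
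\]
by $\ell_n(\hat f)\ge\ell_n(f_0)$, Pinsker's inequality, and the Cauchy--Schwarz inequality with $m\le n$. If $T_j\ge t$, then $\sum_{t_k\le t}p_k^f(j)=\Lambda_n^f(t)e^{f(W_j)}$ for any $f$. The triangle inequality now gives, for every $t$,
\begin{equation}\label{eq:key}
P_n\Big[Y(t)\big|\hat\Lambda(t)e^{\hat f}-\tilde\Lambda(t)e^{f_0}\big|\Big]\le\sqrt{2U_n(\hat f-f_0)}.
\end{equation}

\medskip
\noindent{\it Step 2: The score tends to zero.}
Let $\rho_n$ be the maximum of $|U_n(g)|$ over the coordinates of $z$ and the indicators $I(a\le x_i\le b)$, where $a$ and $b$ are observed values of $X_i$. There are at most $d_z+d_xn^2$ such functions. On the sample, the indicator of any interval of $x_i$ is zero or equals one of them. Since $U_n$ is linear and vanishes on constants, the representation
\[
r_i(x)=-c+\int_{-c}^cI\{r_i(x)>u\}\,du
\]
gives $|U_n(r_i)|\le2c\rho_n$, both for $\hat r_i$ and for $r_i^0$. Hence $U_n(\hat f-f_0)\le c(d_z+4d_x)\rho_n$.

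Let $\mathcal G_k$ be generated by all covariates and censoring times, by $(t_l,J_l)$ for $l<k$, and by $t_k$, with $(t_k,J_k)=(\infty,0)$ for $k>m$. On $\{k\le m\}$, $\mathcal G_k$ determines the risk set at $t_k$, and $J_k$ has conditional distribution $p_k$ \citep{cox75}. Indeed, in the joint density of the first $k$ failures, each subject at risk at $t_k$ contributes its survival probability whichever of them fails, and the one that fails also contributes its hazard, which is proportional to $e^{f_0(W_j)}$.

Take one of the functions $g$ above; it is determined by the covariates. Put $\eta_k=g(W_{J_k})$ for $k\le m$ and $\eta_k=0$ for $k>m$. Then $nU_n(g)$ is the sum of the $n$ martingale differences $\xi_k=\eta_k-E(\eta_k\mid\mathcal G_k)$. We have $E\xi_k^8\le2^8E\eta_k^8$ and $\sum_k\eta_k^8=nP_n[\delta g^8]$, so
\[
E\,U_n(g)^8\le2^8\kappa\,n^{-4}\max\{1,E[\delta|Z|^8]\}.
\]
Summing over $g$ gives $E\rho_n^8=O(n^{-2})$. Thus $\sum_n\rho_n^8<\infty$ almost surely, and the right side of \eqref{eq:key} tends to zero.

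\medskip
\noindent{\it Step 3: The Breslow estimator at the true parameter.}
The functions $S_n(s)=P_n[Y(s)e^{f_0}]$ are monotone, and $S(s)=P[Y(s)e^{f_0}]$ is continuous and positive on $[0,\tau)$. The strong law at rational points therefore gives $S_n\to S$ uniformly on compact subsets of $[0,\tau)$. By the strong law again and \eqref{eq:density},
\[
\tilde\Lambda(t)=P_n\frac{\delta I(T\le t)}{S_n(T)}\longrightarrow P\frac{\delta I(T\le t)}{S(T)}=\Lambda_0(t)
\]
almost surely for all rational $t<\tau$, and hence for all $t<\tau$ by monotonicity and the continuity of $\Lambda_0$. Together with Steps 1 and 2, this shows that almost surely
\begin{equation}\label{eq:fit}
P_n\Big[Y(t)\big|\hat\Lambda(t)e^{\hat f}-\Lambda_0(t)e^{f_0}\big|\Big]\to0\quad\text{for all }t<\tau.
\end{equation}

\medskip
\noindent{\it Step 4: Identifying the limit.}
Fix an outcome for which \eqref{eq:fit} holds and $\Delta_n\to0$. Let $t<\tau$, let $B$ be a bounded box in the covariate domain, and put $I_{t,B}=I(T\ge t,W\in B)$. For $f\in\mathcal F$, write $e^{f(w)}=\prod_{l=1}^dv_l(w_l)$, with one factor for each summand of $f$. On $B$ the factors are bounded by a constant $K$ that does not depend on $f$, so
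\[
I_{t,B}\,e^{f(W)}=\int_{[0,K]^d}I_{t,B}\prod_{l=1}^dI\{v_l(W_{(l)})>u_l\}\,du,
\]
where $W_{(l)}$ is the $l$th coordinate of $W$. The integrand is the indicator of a union of at most $2^d$ disjoint boxes. Hence $|(P_n-P)[I_{t,B}\,e^f]|\le(2K)^d\Delta_n$ for all $f\in\mathcal F$, and \eqref{eq:fit} yields
\begin{equation}\label{eq:box}
\hat\Lambda(t)\big\{P[I_{t,B}\,e^{\hat f}]+o(1)\big\}\to\Lambda_0(t)P[I_{t,B}\,e^{f_0}].
\end{equation}

From any subsequence, choose a further one along which $(\hat\beta,\hat r)$ converges pointwise to some $(\beta^*,r^*)$, with $f^*\in\mathcal F$. By bounded convergence, the expression in braces tends to $P[I_{t,B}\,e^{f^*}]$. This is positive for large $B$, so by \eqref{eq:box} $\hat\Lambda(t)$ has a finite limit $\Lambda^*(t)$ along the same subsequence, and
\[
\Lambda^*(t)P[I_{t,B}\,e^{f^*}]=\Lambda_0(t)P[I_{t,B}\,e^{f_0}]\quad\text{for every bounded box }B.
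\]
Measures that are finite and equal on all bounded boxes coincide. Therefore $(\beta^*,r^*,\Lambda^*)$ satisfies \eqref{eq:equiv}, which is the first assertion of the Proposition.

In an identifiable model, every such limit has $\beta^*=\beta_0$, $\Lambda^*=\Lambda_0$, and $r_i^*=r_i^0$ almost everywhere and at each point where \eqref{eq:equiv} determines $r_i$. So $\hat\beta$, $\hat\Lambda(t)$ and the values of $\hat r_i$ at those points converge along the whole sequence, and bounded convergence gives $P(\hat r_i-r_i^0)^2\to0$. Since $\hat\Lambda$ is monotone and $\Lambda_0$ is continuous, the convergence of $\hat\Lambda$ is uniform on $[0,M]$ for each $M<\tau$. \hfill$\square$

\end{document}
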